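# The Energy Space Is the Threshold for Shape Gradient Descent in Compact Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shape gradient method for tracking the gradient of a Poisson state on a fixed compact set, a problem with compact shape Hessian. We work near a smooth stationary domain on whose boundary the normal derivative of the state minus its Dirichlet datum has a strict sign. We assume that the volume is fixed by a quadratic penalty, or that the state extends as a solution across the boundary.

For every $s\ge 1/2$, we prove that gradient descent in $H^s(\Gamma)$, with a constant step below the usual stability bound, converges to a local minimizer from all sufficiently close smooth initial shapes. The same holds for the standard method that moves the domain by its $H^1(\Omega)$-gradient. The convergence takes place in $C^\infty$ and is faster than every power of $1/\log k$. Early stopping regularizes noisy data. For $0\le s<1/2$ and a connected boundary, the method is unstable: an open dense set of smooth initial shapes is expelled from a fixed neighbourhood, however small the steps are.

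## Introduction

A gradient method in shape optimization needs an inner product that turns the shape derivative into a deformation. The usual choices are a Sobolev product $H^s(\Gamma)$ on the boundary and the product of $H^1(\Omega)$ for vector fields. The latter induces an $H^{1/2}(\Gamma)$-product on normal displacements, see [2, 3, 4, 18, 21]. These products are cheap to use, but the $H^{1/2}$-norm does not even bound the displacement pointwise. The objective is therefore not defined on any ball of the space in which its gradient is taken, and the Hilbert space theory of descent methods does not apply.

A second difficulty arises for objectives such as
$$\frac12\int_B|\nabla u-\nabla u_d|^2\,dx\to\inf ,$$
where the state $u$ is observed on a fixed compact set $B\subset\Omega$. Eppler and Harbrecht [9] proved that the shape Hessian at a stationary domain is compact on the energy space $H^{1/2}(\Gamma)$. They also found an exceptional direction, along which there may be a whole curve of minimizers, and they observed oscillating boundaries in computations. They ask for a regularization that is both adapted to the Hessian and numerically feasible, and they suggest the norm of $H^{1/2}(\Gamma)$.

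We show that, as the metric of the gradient method, this norm works and no weaker norm $H^s(\Gamma)$, $s\geq0$, does. Let $\Omega^\star\subset\mathbb R^n$, $n\ge2$, be a smooth stationary domain that satisfies the sign condition and the alternative stated in the abstract.

* For $s\ge1/2$, and for the $H^1(\Omega)$-method, the iteration with an admissible constant step converges to a local minimizer from every initial shape in a $C^{m_0}$-neighbourhood of $\Omega^\star$. Here $m_0$ depends only on $n$ and $s$. If the initial shape is of class $C^m$, the error in $C^j$ is $O((\log k)^{m_0+j-m})$ (Theorem 3.4). No additional smoothing is applied, no bound on the iterates is assumed, and the minimizers need not be isolated.
* For $0\le s<1/2$ and connected $\partial\Omega^\star$, the iterates of generic smooth initial shapes leave a fixed $C^{5/2}$-neighbourhood of $\Omega^\star$, for any prescribed step sizes (Theorem 4.3).

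Both results are local and concern the undiscretized iteration. We do not optimize $m_0$.

The convergence theory for Ritz–Galerkin shapes in [10] requires a coercive Hessian. Deckelnick, Herbert and Hinze [6] avoid weak metrics by descending in $W^{1,\infty}$. They prove, globally, that the shape derivative tends to zero. They obtain convergence of shapes in the plane, along a subsequence, provided that the deformations stay bounded in $W^{1,\infty}$. For ill-posed problems, the standard convergence theorems for Landweber and Newton iterations need differentiability in the norm of the iteration, together with a structural condition such as the tangential cone condition or range invariance [12, 13, 15, 17]. For $s=1/2$, already the first requirement fails. It is well known that unsmoothed shape gradients lose derivatives [2, 18]. Theorem 4.3 shows that, generically, no cancellation can repair this loss.

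The convergence proof rests on the observation that gradient descent behaves like a Nash–Moser scheme [14, 19] in the variable $N\sim\log k$. Up to a negligible error, the $k$-th gradient obeys the estimates of a function with frequencies at most $N$. Thus the ill-posedness itself supplies the smoothing operators. While $N$ grows to $N^{4/3}$, the iteration carries out one approximate Newton step.

Section 1 fixes the problem and the two methods. Section 2 contains the estimates for the shape gradient. Convergence is proved in Section 3 and instability in Section 4.

We write $A\lesssim A'$ if $A\le CA'$, and $A\sim A'$ if this holds in both directions. The constant may depend on the data, the method and the parameters $m,a,M$ below. It never depends on $r,y,z,N,K$, the noise level or the iteration index. The letter $c$ is reserved for exponents that depend **only on $n$ and $s$** and may grow from line to line.

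## 1. The Problem and the Descent Methods

1.1. **Gradient Tracking near a Stationary Domain.** Let $B\subset\mathbb R^n$ be compact with nonempty interior. Let $f,g\in C^\infty(\mathbb R^n)$, $\nabla u_d\in L^2(B)^n$, $\kappa\ge0$ and $V_0>0$. For bounded domains $\Omega\supset B$ we consider
$$J(\Omega)=\frac12\int_B|\nabla u-\nabla u_d|^2dx+\frac\kappa2\big(|\Omega|-V_0\big)^2,\qquad -\Delta u=f\ \text{in }\Omega,\quad u=g\ \text{on }\partial\Omega. \tag{1.1}$$
For $\kappa=0$ this is the functional of [9]. A positive $\kappa$ plays the role of the volume constraint in [9, Section 3]. We denote outer normals by $\mathbf n$ and use the following assumptions.

**(A1)** $\Omega^\star\supset B$ is a bounded, connected $C^\infty$-domain that is stationary for $J$. Its boundary is $\Gamma^\star$ and its state is $u^\star$.

**(A2)** $\partial_{\mathbf n}(u^\star-g)$ is positive on all of $\Gamma^\star$ or negative on all of $\Gamma^\star$.

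**(A3)** Either $\kappa>0$, or $u^\star$ extends across $\Gamma^\star$ as a solution of $-\Delta u=f$.

By Hopf's lemma, (A2) holds if $f+\Delta g$ has one sign in $\Omega^\star$ and does not vanish identically. The extension in (A3) exists if $\Gamma^\star,f,g$ are analytic. Subtracting $g$ and changing signs, we assume from now on that $g=0$ and $\partial_{\mathbf n}u^\star<0$.

1.2. **Shape Calculus.** Equip $\mathcal M:=\Gamma^\star$ with any smooth Riemannian metric. We write $\|\cdot\|_\sigma$ for the norm of $H^\sigma(\mathcal M)$ and $|\cdot|_\sigma$ for the Hölder norm of $C^\sigma(\mathcal M)$. The index $m$ always lies in $\{5/2,7/2,\dots\}$. Besides Schauder estimates for Dirichlet and oblique derivative problems [1], we use two standard facts.

* A pseudodifferential operator of order $\sigma$ maps $C^\alpha$ to $C^{\alpha'}$, also locally, if $\alpha,\alpha'>0$ are nonintegers with $\alpha'\le\alpha-\sigma$, see [22].
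* Hölder norms satisfy the usual interpolation inequalities. For maps $\chi$ that are $C^1$-close to the identity, one has [14, Appendix A]
$$|h\circ\chi|_m\lesssim|h|_m+|h|_1|\chi|_m,\qquad|\chi^{-1}|_m\lesssim|\chi|_m. \tag{1.2}$$

Fix a smooth outward transversal field $\nu$ on $\mathcal M$. On a two-sided collar of $\mathcal M$, whose closure misses $B$, define coordinates by $\pi(x+t\nu(x))=x$ and $\tau(x+t\nu(x))=t$. Let $\mathcal U$ be a small closed ball around $0$ in $C^{5/2}(\mathcal M)$. For $r\in\mathcal U$ put
$$X_r=\mathrm{id}+r\nu,\qquad\Gamma_r=X_r(\mathcal M)=\partial\Omega_r,\qquad\omega_r=\nu\cdot(\nabla u_r\circ X_r)<0,$$
where $u_r$ is the state of $\Omega_r$. The radial variations of [9] correspond to $\nu(x)=x/|x|$. Let $j_r(x)>0$ be the Jacobian of $(x,t)\mapsto x+t\nu(x)$ at $t=r(x)$, and define
$$F(r)=\Big(\nabla(u_r-u^\star)|_B,\ \sqrt\kappa\,\big(|\Omega_r|-|\Omega^\star|\big)\Big)\in Y:=L^2(B)^n\times\mathbb R .$$

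Pull the state back to $\Omega^\star$ by a diffeomorphism that is affine in $r$ and equals the identity outside the collar. The implicit function theorem shows that the result depends smoothly on $r$, with values in $C^{5/2}$. Hence, for small $\mathcal U$, the remainder $R(r,\tilde r):=F(\tilde r)-F(r)-F'(r)(\tilde r-r)$ and the weight $\omega_r$ satisfy
$$\|R(r,\tilde r)\|\lesssim|\tilde r-r|_{5/2}^2,\qquad|\omega_{\tilde r}-\omega_r|_0\lesssim|\tilde r-r|_{5/2}. \tag{1.3}$$
The derivative is $F'(r)h=(\nabla v|_B,\sqrt\kappa\int_{\mathcal M}j_rh)$, where $v$ is harmonic in $\Omega_r$ and $v\circ X_r=-\omega_rh$.

Given $y=(\mathbf y,y_0)\in Y$, put $\beta=\sqrt\kappa\,y_0$. The adjoint state $p\in H^1_0(\Omega_r)$ is defined by $\int\nabla p\cdot\nabla v=\int_B\mathbf y\cdot\nabla v$ for all $v\in H_0^1(\Omega_r)$. It is harmonic outside $B$, and Green's formula gives
$$\int_B\mathbf y\cdot\nabla v=-\int_{\Omega_r}p\,\Delta v-\int_{\Gamma_r}v\,\partial_{\mathbf n}p,\qquad v\in C^2(\overline{\Omega_r}). \tag{1.4}$$
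Consequently,
$$\langle F'(r)h,y\rangle=\int_{\mathcal M}h\,\phi_r(y),\qquad\phi_r(y):=j_r\,\big(\partial_{\mathbf n}u_r\,\partial_{\mathbf n}p+\beta\big)\circ X_r . \tag{1.5}$$

Boundary regularity yields $|\phi_r(y)|_{3/2}\lesssim\|y\|$, so $F'(r)$ is uniformly bounded from $L^2(\mathcal M)$ to $Y$. The smoothness of $F$ gives $\|\phi_r(y)-\phi_0(y)\|_{-n-3}\lesssim|r|_{5/2}\|y\|$. By interpolation,
$$F'(r)\to F'(0)\quad\text{in }\mathcal L(L^2(\mathcal M),Y)\quad\text{as }|r|_{5/2}\to0. \tag{1.6}$$

The next lemma builds on the unique continuation argument of [9, Lemma 1.2].

**Lemma 1.1.** *Assume (A1) and (A2). Let $r\in\mathcal U$ and $y\in Y$.*

(i) *We have $|\beta|+\|\partial_{\mathbf n}p\|_{L^2(\Gamma_r)}\lesssim\|\phi_r(y)\|_0$.*

(ii) *If $\partial_{\mathbf n}p=0$ on $\Gamma_r$, then $\int_B\mathbf y\cdot\nabla(u_{\tilde r}-u^\star)=0$ for all $\tilde r\in\mathcal U$.*

(iii) *We have $J(\Omega_r)=J(\Omega^\star)+\frac12\|F(r)\|^2$.*

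*Proof.* Taking $v=1$ in (1.4) gives $\int_{\Gamma_r}\partial_{\mathbf n}p=0$. Divide $\partial_{\mathbf n}u_r\partial_{\mathbf n}p+\beta$ by $\partial_{\mathbf n}u_r<0$ and integrate. This bounds $\beta$, and (i) follows.

In case (ii), the extension of $p$ by zero is harmonic in the collar and therefore vanishes there. The function $u_{\tilde r}-u^\star$ is harmonic in $\Omega_{\tilde r}\cap\Omega^\star$. Cut it off inside the collar and insert it into (1.4). Both terms on the right vanish.

Finally, $J(\Omega_r)=\frac12\|F(r)+y^\star\|^2$ with $y^\star=(\nabla u^\star-\nabla u_d,\sqrt\kappa(|\Omega^\star|-V_0))$. Stationarity means $\phi_0(y^\star)=0$. By (i) and (ii), $y^\star$ is orthogonal to $F(r)$. □

Thus $\Omega^\star$ is a local minimizer, and the shape derivative at $r$ is represented by $\phi_r(F(r))$.

Under (A3) we single out a set $Z$ of zeros of $F$. If $\kappa>0$, let $Z=\{0\}$ and $z':=0$. If $\kappa=0$, the level sets $\{u^\star=\lambda\}$ near $\Gamma^\star$ are the graphs of smooth functions $z_\lambda$, with states $u^\star-\lambda$. We then let $Z=\{z_\lambda:|\lambda|\le\lambda_0\}\subset\mathcal U$ for a small $\lambda_0>0$. The tangent of this curve at $z$ is $z':=1/\omega_z$, the exceptional direction of [9]. In both cases
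$$|z-\tilde z|_m\lesssim|z-\tilde z|_0,\qquad z,\tilde z\in Z. \tag{1.7}$$

1.3. **Two Gradient Methods.** We allow $\nabla u_d$ to be perturbed by at most $\delta\ge0$ in $L^2(B)^n$. The shape derivative at $r_k$ is then represented by $\phi_k^\delta=\phi_{r_k}(F(r_k)-\xi)$, with a fixed $\xi\in Y$ satisfying $\|\xi\|\le\delta$.

*Method I (boundary gradient).* Let $P$ be a selfadjoint, positive definite, elliptic pseudodifferential operator of order $2s\ge0$ on $\mathcal M$, for example $(1-\Delta_{\mathcal M})^s$. The iteration is
$$r_{k+1}=r_k-\mu P^{-1}\phi^\delta_k .$$

*Method II (volume gradient).* The iteration is $\Omega_{k+1}=(\mathrm{id}-\mu V_k)(\Omega_k)$, where $V_k$ is the Riesz representative of the shape derivative in $H^1(\Omega_k)^n$. For $\Omega_k=\Omega_r$ and $\phi=\phi_k^\delta$, this field solves
$$-\Delta V+V=0\ \text{ in }\Omega_r,\qquad\partial_{\mathbf n}V=\big((\phi/j_r)\circ X_r^{-1}\big)\,\mathbf n\ \text{ on }\Gamma_r. \tag{1.8}$$
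For this method we put $s=1/2$.

Define $T_r\phi=(P^{-1}\phi)\nu$ for Method I and $T_r\phi=V\circ X_r$ for Method II. Both methods then read
$$\Gamma_{k+1}=(X_{r_k}-\mu W_k)(\mathcal M),\qquad W_k=T_{r_k}\phi_k^\delta .$$
For $s\ge1/2$, the operator $T_r:C^{3/2}\to C^{5/2}$ depends smoothly on $r\in\mathcal U$, as one sees by pulling back (1.8).

The function $b_r=\tau-r\circ\pi$ vanishes on $\Gamma_r$. To first order, the displacement $T_r\phi$ changes the graph function by
$$G_r\phi:=(\nabla b_r\circ X_r)\cdot T_r\phi=\frac{\mathbf n\cdot T_r\phi}{\mathbf n\cdot\nu}.$$
For Method I we have $G_r=P^{-1}$. For Method II we have $\int_{\mathcal M}\tilde\phi\,G_r\phi=(\tilde V,V)_{H^1(\Omega_r)}$. Hence $G_r$ is symmetric and $\int\phi\,G_r\phi\sim\|\phi\|_{-1/2}^2$. For $z\in Z$, it is an elliptic pseudodifferential operator of order $-1$, since the Neumann-to-Dirichlet map is one [22].

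In both methods, $P_z:=G_z^{-1}$ is therefore a positive elliptic operator of order $2s$ that depends smoothly on $z\in Z$. We put $\langle h,w\rangle_z=\int_{\mathcal M}w\,P_zh$, so that $\|h\|_z\sim\|h\|_s$. The norm of the shape Hessian at $\Omega^\star$ in the chosen metric is
$$\Lambda:=\sup_{h\ne0}\frac{\|F'(0)h\|^2}{\int_{\mathcal M} h\,P_0h}.$$

## 2. Analyzing the Shape Gradient

In this section and the next we assume (A1)–(A3) and $s\ge1/2$. For $r\in\mathcal U$, $y\in Y$ and $N\ge1$ we abbreviate
$$\phi=\phi_r(y),\qquad\gamma=\|\phi\|_{-s}+e^{-N}\|y\|.$$
The gradient $\phi$ may be exponentially smaller than $y$. We therefore need estimates in terms of $\gamma$ rather than $\|y\|$.

2.1. **The Adjoint State in a Boundary Layer.** Let $\rho$ be the distance to $\Gamma_r$, and let $S(t)=\{x\in\Omega_r:\rho(x)<t\}$. Fix $\rho_0>0$ such that, uniformly in $r\in\mathcal U$, the layer $S(2\rho_0)$ misses $B$ and $\rho$ is bounded in $C^2(S(2\rho_0))$. We use a frequency function of Almgren type, cf. [11].

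**Lemma 2.1.** *There is $\rho_1\in(0,\rho_0]$ such that $\|\nabla p\|_{L^2(S(\rho_1/N))}\lesssim\|\phi\|_0+e^{-N}\|y\|$.*

*Proof.* Put $b=\|\partial_{\mathbf n}p\|_{L^2(\Gamma_r)}$ and $p_\rho=\nabla p\cdot\nabla\rho$. For $0<t\le\rho_0$ let
$$H(t)=\int_{\rho=t}p^2,\qquad D(t)=\int_{S(t)}|\nabla p|^2=\int_{\rho=t}p\,p_\rho .$$
Then $H'=2D+O(H)$. The divergence of $2p_\rho\nabla p-|\nabla p|^2\nabla\rho$ is $O(|\nabla p|^2)$. Integrating it over $S(t)$ gives
$$D'=\int_{\rho=t}|\nabla p|^2=2\int_{\rho=t}p_\rho^2-b^2+O(D).$$
We have $D^2\le H\int_{\rho=t}p_\rho^2$ by the Cauchy–Schwarz inequality, and $H\lesssim tD$ by integration along normals. Where $D>0$, the quotient $Q=D/H$ therefore satisfies
$$Q(t)\ge\theta_0/t,\qquad(\log D)'\ge Q,\qquad(\log Q)'\ge-C_0-b^2/D$$
with uniform constants $\theta_0,C_0>0$.

Let $\theta=\theta_0e^{-C_0\rho_0-2}$ and $0<\varepsilon\le\rho_0$. Suppose that $\theta D(\varepsilon)>\varepsilon b^2$. As long as $Q\ge\theta/\varepsilon$ on $[\varepsilon,t]$, we have $D(t')\ge D(\varepsilon)e^{\theta(t'-\varepsilon)/\varepsilon}$ on this interval. It follows that $\int_\varepsilon^tb^2/D\le1$, and hence $Q(t)\ge e\theta/\varepsilon$. By continuity, $Q\ge\theta/\varepsilon$ on all of $[\varepsilon,\rho_0]$.

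Whether or not the supposition holds, we conclude that
$$D(\varepsilon)\le\varepsilon b^2/\theta+e^{\theta-\theta\rho_0/\varepsilon}D(\rho_0).$$
Take $\varepsilon=\rho_1/N$ with $\rho_1=\rho_0\min\{1,\theta/2\}$. The assertion follows from $D(\rho_0)\le\|y\|^2$ and Lemma 1.1(i). □

2.2. **A Bernstein Inequality.** Growth bounds for solutions of elliptic equations are known to imply inequalities of Bernstein type [8]. We need a version for the shape gradient that is linear in the high norm of the boundary.

**Lemma 2.2.** *We have*
$$|\beta|+|\phi|_0+\sup_{S(\rho_1/2N)}|\nabla p|\lesssim N^c\gamma. \tag{2.1}$$
*If $r\in\mathcal U\cap C^m$, then*
$$|\phi|_{m-1}+|T_r\phi|_m\lesssim N^c\big(N^{m-1}+|r|_m\big)\gamma. \tag{2.2}$$

*Proof.* Denote the left side of (2.1) by $A$. Lemmata 1.1(i) and 2.1, Poincaré's inequality in the layer, and local gradient estimates on the scale $1/N$ give
$$A\lesssim N^{n/2}\big(\|\phi\|_0+e^{-N}\|y\|\big).$$

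Define $L\ge N$ by $L^{m-1}=N^{m-1}+|r|_m$, and dilate by the factor $L$ about a point $x_0\in\Gamma_r$. The dilated parametrization of $\Gamma_r$ has unchanged first derivatives, and its seminorm of order $m$ is $\lesssim L^{1-m}(1+|r|_m)\lesssim1$. The dilated boundary is therefore uniformly of class $C^m$.

On a ball of fixed radius, Schauder estimates bound $Lu_r(x_0+\cdot/L)$ in $C^m$ by a constant, and $Lp(x_0+\cdot/L)$ by a multiple of $A$. By (1.5), the dilated $\phi$ is $O(A)$ in $C^{m-1}$. Scaling back gives $|\phi|_{m-1}\lesssim L^{m-1}A$.

For $m=5/2$ this implies $\|\phi\|_1\lesssim N^{(n+3)/2}(\|\phi\|_0+e^{-N}\|y\|)$. Insert this bound into
$$\|\phi\|_0\le\epsilon\|\phi\|_1+\epsilon^{-s}\|\phi\|_{-s},$$
with $\epsilon$ a small multiple of $N^{-(n+3)/2}$. We obtain $\|\phi\|_0\lesssim N^c\gamma$. This proves (2.1) and the bound for $\phi$ in (2.2).

For Method I, $|T_r\phi|_m\lesssim|\phi|_{m-1}$, **because $2s\ge1$**. For Method II, we first have $\|V\|_{C^1(\overline{\Omega_r})}\lesssim|\phi|_{3/2}\lesssim N^c\gamma$. The field $\tilde V=L\,(V(x_0+\cdot/L)-V(x_0))$ is therefore locally $O(N^c\gamma)$. It solves $\Delta\tilde V=L^{-2}\tilde V+L^{-1}V(x_0)$, and its Neumann data are $O(N^c\gamma)$ in $C^{m-1}$. Schauder estimates show that $\tilde V=O(N^c\gamma)$ in $C^m$. Scaling back completes the proof of (2.2). □

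2.3. **The Linearization Error.** The second local shape derivative of the state is harmonic, like the first [9, Remark 1.1]. This suggests that the Taylor remainder almost lies in the range of $F'(r)$. We prove this in dual form.

**Lemma 2.3.** *There is $\rho_2>0$ such that all $r,\tilde r\in\mathcal U$ with $N|\tilde r-r|_0\le\rho_2$ satisfy*
$$|\langle R(r,\tilde r),y\rangle|\lesssim N^c\,|\tilde r-r|_{5/2}^2\,\gamma.$$

*Proof.* Let $h=\tilde r-r$. Extend $u_{\tilde r}$ to $\mathbb R^n$ with uniformly bounded $C^2$-norm, and apply (1.4) to $v=u_{\tilde r}-u_r$.

The function $\Delta v$ is bounded and vanishes outside $\Omega_r\setminus\Omega_{\tilde r}$. This set has measure $O(|h|_0)$ and lies within distance $O(|h|_0)$ of $\Gamma_r$. For small $\rho_2$ it is contained in $S(\rho_1/2N)$, so (2.1) gives $|p|\lesssim|h|_0N^c\gamma$ there. The volume integral in (1.4) is thus $O(N^c|h|_0^2\gamma)$.

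Taylor's formula and (1.3) give
$$v\circ X_r=-\omega_{\tilde r}h+O(|h|_0^2)=-\omega_rh+O(|h|_{5/2}^2).$$
In the boundary integral, the term $-\omega_rh$ produces the first component of $F'(r)h$, tested with $\mathbf y$. The rest is controlled by (2.1). Finally, the second component of $R(r,\tilde r)$ contributes $O(|\beta||h|_0^2)$. □

2.4. **Approximation by Shape Gradients.** The last ingredient is a quantitative Runge property. As in [20], it follows from unique continuation by duality. We need the exponent $m$ up to a loss that is independent of $m$.

**Lemma 2.4.** *Let $z\in Z$, $m\ge2s+n+4$ and $N\ge1$. For every $h\in C^m$ with $\langle h,z'\rangle_z=0$ there is $y\in Y$ such that*
$$\|h-P_z^{-1}\phi_z(y)\|_z\lesssim N^{c-m}|h|_m,\qquad\|y\|\lesssim e^N|h|_m.$$

*Proof.* It suffices to show that all $w\in C^\infty(\mathcal M)$ satisfy
$$|\langle h,w\rangle_z|\lesssim|h|_m\,\mathcal E,\qquad\mathcal E:=N^{c-m}\|w\|_z+e^N\|F'(z)w\|. \tag{2.3}$$
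Indeed, the functional $(N^{c-m}w,e^NF'(z)w)\mapsto\langle h,w\rangle_z$ then extends to $H^s\times Y$ with norm $\lesssim|h|_m$. Its Riesz representative and (1.5) give the assertion.

Let $v$ be harmonic in $\Omega_z$ with $v\circ X_z=-\omega_zw$. Let $\bar v$ be its mean over a fixed ball $B_0\subset B$, and put $v_0=v-\bar v$. Then
$$\|v_0\|_{L^2(B_0)}\lesssim\|F'(z)w\|,\qquad A:=\|v_0\|_{L^2(\Omega_z)}\lesssim\|w\|_z .$$
With $i=\lfloor m-2s-3\rfloor$, we claim that
$$\int_{\Omega_z}|v_0|\,\rho^{\,i}\lesssim\mathcal E. \tag{2.4}$$
This is clear if $\|v_0\|_{L^2(B_0)}\ge e^{-N}A$, so assume the opposite.

For a harmonic function, the logarithm of the $L^2$-norm on concentric balls is convex in the logarithm of the radius. A finite chain of balls therefore gives $\|v_0\|_{L^2(\{\rho>\rho_0/4\})}\lesssim e^{-\theta N}A$ with a fixed $\theta>0$.

A point $x$ with $\rho(x)\le\rho_0/2$ lies on the radius of an interior ball of radius $\rho_0$ that ends at the nearest boundary point. In this ball, apply the convexity to the radii $\rho_0/2$, $\rho_0-\rho(x)/2$ and $\rho_0$. Then use the mean value property on the ball of radius $\rho(x)/2$ about $x$. With a fixed $\theta'>0$ we obtain
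$$|v_0(x)|\lesssim\rho(x)^{-n/2}e^{-\theta'N\rho(x)}A .$$
After decreasing $\theta'$, this also holds where $\rho>\rho_0/2$. Integration bounds the left side of (2.4) by a multiple of $N^{n/2-i}A$, which proves the claim.

Given $\chi\in C^{i+2}(\Gamma_z)$, form $\Psi=\sum_{k=1}^{i+1}\chi_k\rho^k$ in normal coordinates, with $\chi_1=-\chi$. Determine $\chi_2,\dots,\chi_{i+1}$ recursively so that the Taylor coefficients of $\Delta\Psi$ in $\rho$ of order below $i$ vanish. Each $\chi_k$ involves at most $k-1$ derivatives of $\chi$. After a cutoff away from the boundary, we have
$$|\Delta\Psi|\lesssim\rho^{\,i}\|\chi\|_{C^{i+2}}\ \text{ in }\Omega_z,\qquad\Psi=0,\quad\partial_{\mathbf n}\Psi=\chi\ \text{ on }\Gamma_z .$$
Green's formula and (2.4) yield $|\int_{\Gamma_z}v_0\chi|\lesssim\|\chi\|_{C^{i+2}}\mathcal E$. Since $w=-(v_0\circ X_z+\bar v)/\omega_z$, it follows that
$$\Big|\int_{\mathcal M}\chi w+\bar v\int_{\mathcal M}\chi/\omega_z\Big|\lesssim|\chi|_{i+2}\,\mathcal E,\qquad\chi\in C^{i+2}(\mathcal M).$$
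If $\kappa>0$, the choice $\chi=j_z$ gives $|\bar v|\lesssim\mathcal E$. If $\kappa=0$, then $\int(P_zh)/\omega_z=0$ by assumption. In both cases, the choice $\chi=P_zh$ proves (2.3). □

## 3. Convergence in the Energy Space and Above

Fix a step size $0<\mu<2/\Lambda$ and the half-integer $q\in[2s+4,2s+5)$. Let $a_0=a_0(n,s)$ be an integer that is large compared with $n$, $q$ and the finitely many exponents $c$ in this section. For a large integer $K$ put
$$t_k=k+K,\qquad N_k=4\log t_k,\qquad F_k=F(r_k),\qquad\phi_k=\phi_{r_k}(F_k).$$
We measure the gradient, the error and the objective by
$$\gamma_k=\|\phi_k\|_{-s}+t_k^{-4},\qquad d_k=\min_{z\in Z}|r_k-z|_q+t_k^{-1},\qquad E_k=\tfrac12\|F_k\|^2+t_k^{-6}.$$
Let $z^k\in Z$ attain the minimum in $d_k$.

Method II also moves points tangentially, which costs a derivative in the increment of the graph function. We avoid this loss by estimating high norms through the Lagrangian parametrizations of $\Gamma_k$,
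$$\Xi_0=X_{r_0},\qquad\Xi_{k+1}=\Xi_k-\mu\,W_k\circ\pi\circ\Xi_k .$$
Our induction hypothesis is the following.

**(I$_l$)** *We have $|r_0|_q\le1/K$ and $\delta t_l^5\le1$. For $0\le k\le l$, the iterate $r_k$ exists, $d_k\le N_k^{-a_0}$, and $|\Xi_k-\mathrm{id}|_1\le1/N_0$.*

Together with (1.7), it implies
$$|r_k|_q+|z^k|_q\lesssim1/N_0. \tag{3.1}$$
In the next three lemmata, $K$ exceeds a bound that depends only on the data and the method. In particular, this bound is independent of $l,m,a,M$.

3.1. **A Single Step.**

**Lemma 3.1.** *Assume (I$_l$) and let $k\le l$. Then $r_{k+1}\in\mathcal U$ exists, and for every $z\in Z$,*
$$|W_k|_{5/2}+|r_{k+1}-r_k|_{5/2}\lesssim N_k^c\gamma_k, \tag{3.2}$$
$$|r_{k+1}-r_k+\mu P_z^{-1}\phi_k|_0\lesssim N_k^c\big(|r_k-z|_q+t_k^{-1}\big)\gamma_k. \tag{3.3}$$
*Moreover,*
$$\gamma_k^2\lesssim E_k-E_{k+1},\qquad E_k\lesssim d_k\gamma_k. \tag{3.4}$$

*Proof.* Since $F(z^k)=0$, we have $\|F_k\|+\gamma_k\lesssim d_k$. Also $\delta\le t_k^{-1}\gamma_k$. Lemma 2.2 with $N=N_k$ and $y=F_k-\xi$ gives $|\phi_k^\delta|_{3/2}+|W_k|_{5/2}\lesssim N_k^c\gamma_k$. The right side is $\lesssim N_k^{c-a_0}$ and hence small.

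Therefore $\chi=\pi\circ(X_{r_k}-\mu W_k)$ is a diffeomorphism of $\mathcal M$, and $\Gamma_{k+1}$ is a graph. Its graph function satisfies
$$(r_{k+1}-r_k)\circ\chi=b_{r_k}(X_{r_k}-\mu W_k)=-\mu\int_0^1\nabla b_{r_k}(X_{r_k}-t\mu W_k)\cdot W_k\,dt .$$
As $|r_k|_q\lesssim1$, this proves (3.2) and $|r_{k+1}-r_k+\mu G_{r_k}\phi_k^\delta|_0\lesssim|W_k|_1^2$. In addition,
$$|(G_{r_k}-G_z)\phi_k^\delta|_0\lesssim|r_k-z|_{5/2}|\phi_k^\delta|_{3/2},\qquad|G_z(\phi_k^\delta-\phi_k)|_0\lesssim\delta .$$
These three bounds give (3.3).

Now take $z=z^k$, $h=r_{k+1}-r_k$ and $R=R(r_k,r_{k+1})$. By (1.3), (2.1), (3.2) and (3.3),
$$\begin{aligned}\tfrac12\|F_{k+1}\|^2-\tfrac12\|F_k\|^2&=\int_{\mathcal M}\phi_kh+\langle F_k,R\rangle+\tfrac12\|F'(r_k)h+R\|^2\\&=-\mu\|P_z^{-1}\phi_k\|_z^2+\tfrac{\mu^2}2\|F'(r_k)P_z^{-1}\phi_k\|^2+O(N_k^cd_k\gamma_k^2).\end{aligned}$$
For large $K$, the factor $N_k^cd_k$ is small. By (1.6), (3.1) and $\mu\Lambda<2$, the right side is then at most $-\theta\gamma_k^2+Ct_k^{-8}$ with fixed $\theta,C>0$. Since $t_k^{-6}-t_{k+1}^{-6}\ge Ct_k^{-8}$, the first inequality in (3.4) follows.

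Finally, Lemma 2.3 yields
$$\|F_k\|^2=\int_{\mathcal M}\phi_k\,(r_k-z)-\langle R(r_k,z),F_k\rangle\lesssim d_k\gamma_k+N_k^cd_k^2\gamma_k\lesssim d_k\gamma_k .$$
Together with $t_k^{-6}\le d_k\gamma_k$, this is the second inequality. □

3.2. **Path Length and Growth of High Norms.** Besides (I$_l$), we now suppose that, for some $a\ge a_0$ and $M\ge1$,
$$d_k\le MN_k^{-a},\qquad0\le k\le l. \tag{3.5}$$

**Lemma 3.2.** *Assume (I$_l$) and (3.5). For $k\le l+1$ and $0\le b\le a-2$,*
$$E_k\lesssim t_k^{-1}N_k^{-2a},\qquad\sum_{i=k}^lN_i^b\gamma_i\lesssim N_k^{b+1-a}. \tag{3.6}$$
*If in addition $m\ge a$ and $|r_0|_m\le M$, then*
$$|r_k|_m\lesssim N_k^{m-a+c},\qquad k\le l+1. \tag{3.7}$$

*Proof.* By (3.4), the sequence $E_k$ decreases and
$$E_{k+1}^{-1}-E_k^{-1}\ge(E_k-E_{k+1})/E_k^2\gtrsim d_k^{-2}\gtrsim N_k^{2a}.$$
Summation proves the bound for $E_k$ when $k>K$. For $k\le K$ it follows from $E_k\le E_0\lesssim K^{-2}$.

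For an integer $T\ge K$, the Cauchy–Schwarz inequality and (3.4) now give
$$\sum_{i\le l,\ T\le t_i<2T}\gamma_i\lesssim(\log T)^{-a}.$$
Summing over dyadic blocks proves (3.6). It also shows that $\sum_{i<k}N_i^b\gamma_i\lesssim N_k^{b+1-a}$ for $b\ge a$.

By (3.2) and (3.6),
$$|\Xi_k-\mathrm{id}|_1\lesssim K^{-1}+N_0^{c-a},\qquad k\le l+1. \tag{3.8}$$
Applied with $a=a_0$ and $M=1$, this allows us to use (1.2) up to the index $l+1$. Since $r_k=\tau\circ\Xi_k\circ(\pi\circ\Xi_k)^{-1}$, we get $|r_k|_m\lesssim|\Xi_k|_m$. Then (1.2) and (2.2) give
$$|\Xi_{k+1}|_m\le\big(1+CN_k^c\gamma_k\big)|\Xi_k|_m+CN_k^{m+c}\gamma_k .$$
The sum $\sum N_k^c\gamma_k$ is bounded by (3.6). The discrete Gronwall lemma yields (3.7). □

3.3. **Gaining a Power of the Logarithm.** For a linear iteration $e_{k+1}=Se_k$ with symmetric $S$, the product $\langle e_i,e_j\rangle$ depends only on $i+j$. We show that this remains true for our iteration, up to a cubic error, over a very long interval.

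**Lemma 3.3.** *Assume (I$_l$), (3.5), $m\ge a+a_0$ and $|r_0|_m\le M$. Then*
$$d_l+d_{l+1}\lesssim N_l^{-a-1}.$$

*Proof.* Put $N=N_l$ and $\eta=N^{-3a/4}$. Let $k_0\le l$ be the least index with $N_{k_0}\ge N^{3/4}$. Either $k_0=0$ or $N_{k_0}\le2N^{3/4}$. In both cases, by assumption or by (3.7),
$$|r_{k_0}|_m\lesssim N^{\frac34(m-a)+c}. \tag{3.9}$$

*Step 1: the reference minimizer.* Choose $z\in Z$ with
$$\langle r_l-z,z'\rangle_z=0,\qquad|r_l-z|_q\lesssim d_l .$$
This is trivial for $\kappa>0$. For $\kappa=0$, the continuous function $\lambda\mapsto\langle r_l-z_\lambda,z_\lambda'\rangle_{z_\lambda}$ changes sign within a distance $O(d_l)$ of the parameter of $z^l$. By (3.1), that parameter is not close to $\pm\lambda_0$.

Put $e_i=r_i-z$. From (1.7), (3.2) and (3.6) we obtain, for $k_0\le i\le l$,
$$|e_i|_q+t_i^{-1}\lesssim d_i+d_l+|r_i-r_l|_0\lesssim N^c\eta,\qquad\sum_{i=k_0}^l\gamma_i\lesssim N\eta. \tag{3.10}$$
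The same estimate with $a=a_0$ and $M=1$ shows that $N|e_i|_0\le\rho_2/2$ for large $K$. Lemma 2.3 thus applies to any two of the points $z,r_{k_0},\dots,r_l$, with any parameter up to $N$.

*Step 2: approximate symmetry.* For $k_0\le i,j\le l$ we have the identity
$$F'(r_i)e_j=F_j-R(r_i,r_j)+R(r_i,z).$$
Test it with $F_i$ and use Lemma 2.3 with parameter $N_i$. Since $|P_ze_j|_0\lesssim|e_j|_q$, estimates (3.3) and (3.10) give
$$\langle e_{i+1}-e_i,e_j\rangle_z=-\mu\langle F_i,F_j\rangle+O(N^c\eta^2\gamma_i). \tag{3.11}$$
The main term is symmetric in $i$ and $j$. Hence
$$\langle e_{i+1},e_j\rangle_z-\langle e_i,e_{j+1}\rangle_z=O\big(N^c\eta^2(\gamma_i+\gamma_j)\big).$$

Starting from the pair $(k_0,l)$, we move both indices towards $k=\lfloor(k_0+l)/2\rfloor$. If we end at $(k,k+1)$, we apply (3.11) once more with $i=j=k$. This costs an additional $\mu\|F_k\|^2\lesssim t_l^{-1}=e^{-N/4}\lesssim\eta^3$. In view of (3.10),
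$$\|e_k\|_z^2=\langle e_{k_0},e_l\rangle_z+O(N^c\eta^3).$$

Next add (3.11) for $j=i$ and $j=i+1$, and note that
$$\langle F_i,F_i+F_{i+1}\rangle\ge\tfrac12\|F_i\|^2-\tfrac12\|F_{i+1}\|^2 .$$
Summing over $k\le i<l$ gives $\|e_l\|_z^2\le\|e_k\|_z^2+\frac\mu2\|F_l\|^2+CN^c\eta^3$. Therefore
$$\|e_l\|_z^2\le\langle e_{k_0},e_l\rangle_z+CN^c\eta^3. \tag{3.12}$$

*Step 3: the earlier error is smooth.* Let $h$ be the $\langle\cdot,\cdot\rangle_z$-orthogonal projection of $e_{k_0}$ onto the complement of $z'$. It obeys the bound (3.9), and $\langle e_{k_0},e_l\rangle_z=\langle h,e_l\rangle_z$. Lemma 2.4 with parameter $N/16$ provides $y\in Y$ with
$$\zeta:=\|h-P_z^{-1}\phi_z(y)\|_z\lesssim N^{c-a-(m-a)/4},\qquad\|y\|\lesssim N^{m+c}e^{N/16}.$$
In particular, $\|\phi_z(y)\|_{-s}\lesssim\|h\|_z+\zeta\lesssim N^c\eta$. Since $F'(z)e_l=F_l-R(z,r_l)$,
$$\langle h,e_l\rangle_z\le\zeta\|e_l\|_z+\|y\|\,\|F_l\|+|\langle R(z,r_l),y\rangle| .$$
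The middle term is exponentially small, because $\|F_l\|\lesssim e^{-N/8}$. The last term is $O(N^c\eta^3)$ by Lemma 2.3. With (3.12) we arrive at
$$\|e_l\|_z\lesssim N^{c-a-(m-a)/4}+N^{c-9a/8}\lesssim N^{-a-b},\qquad b:=2(q+n)+1,$$
provided that $a_0\ge8(b+c)$.

*Step 4: interpolation.* By (3.7), $\|e_l\|_{m-1}\lesssim N^{m-a+c}\le N^{-a-b}N^{2(m-1)}$. Interpolation with Step 3 and Sobolev's embedding give
$$|e_l|_q\lesssim\|e_l\|_{q+n}\lesssim N^{-a-b+2(q+n)}=N^{-a-1}.$$
This bounds $d_l$. The increment $r_{l+1}-r_l$ is $O(N^ce^{-N/8})$ in $C^0$, by (3.2), (3.4) and (3.6). It is $O(N^{m+c})$ in $C^m$, by (3.7). It is thus exponentially small in $C^q$, which bounds $d_{l+1}$. □

3.4. **The Convergence Theorem.** Put $m_0=2a_0+1/2$. This number depends only on $n$ and $s$.

**Theorem 3.4.** *Assume (A1)–(A3). Consider Method I with $s\ge1/2$, or Method II, with a step size $0<\mu<2/\Lambda$. There is $\varepsilon>0$ such that the following holds whenever $m\ge m_0$, $r_0\in C^m$ and $|r_0|_{m_0}\le\varepsilon$. The constant $C$ may depend on $m$ and $|r_0|_m$, but not on $k$ or $\delta$.*

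(i) *For exact data, all iterates exist and lie in $\mathcal U\cap C^m$. They converge in $C^{5/2}$ to a local minimizer $z_\infty\in Z$, which corresponds to $\Omega^\star$ if $\kappa>0$. For $0\le j\le m$,*
$$|r_k-z_\infty|_j\le C\big(\log(k+2)\big)^{m_0+j-m},\qquad0\le J(\Omega_{r_k})-J(\Omega^\star)\le\frac C{k+1}.$$
*If $r_0\in C^\infty$, the convergence takes place in $C^\infty$ and is faster than every power of $1/\log k$. Moreover, $\sup_k|r_k|_{5/2}\to0$ as $|r_0|_{m_0}\to0$.*

(ii) *For noise level $\delta>0$, the iterates exist as long as $\delta(k+1)^5\le\varepsilon$, and they satisfy*
$$\min_{z\in Z}|r_k-z|_j\le C\big(\log(k+2)\big)^{m_0+j-m},\qquad0\le j\le m.$$
*Stopping at $k=\lfloor\delta^{-1/6}\rfloor$ gives the error $O(|\log\delta|^{m_0+j-m})$ as $\delta\to0$.*

*Proof.* Let $\varepsilon=K^{-5}$, and consider only indices $l$ with $\delta(l+1)^5\le\varepsilon$. These satisfy $\delta t_l^5\le1$. For large $K$, (I$_0$) holds.

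Assume (I$_l$), and apply Lemma 3.3 and (3.8) with $a=a_0$, $m=m_0$ and $M=1$. We obtain
$$d_{l+1}\le CN_l^{-a_0-1},\qquad|\Xi_{l+1}-\mathrm{id}|_1\le C\big(K^{-1}+N_0^{c-a_0}\big),$$
where $C$ is independent of $K$ and $l$. For large $K$ this implies (I$_{l+1}$), provided that $l+1$ is among the indices considered. We fix such a $K$. The induction hypothesis then holds for all these indices.

Now let $r_0\in C^m$. Each application of Lemma 3.3 raises the exponent in (3.5) by one, at the price of a larger $M$ but with the same $K$. After finitely many applications we reach $a=m-a_0-1/2$. By (3.5) and (3.7),
$$|r_k-z^k|_0\lesssim N_k^{m_0-m},\qquad|r_k-z^k|_m\lesssim N_k^{m_0}.$$
Interpolation proves (ii).

For $\delta=0$, estimates (3.2) and (3.6) give $\sum_{i\ge k}|r_{i+1}-r_i|_{5/2}\lesssim N_k^{c-a}$. Thus the iterates converge in $C^{5/2}$. Their limit $z_\infty$ lies in $Z$, because $d_k\to0$. Since $c-a\le m_0-m$, the same interpolation gives the rate in (i). The bound for $J$ follows from Lemma 1.1(iii) and (3.6). The last assertion of (i) follows from (3.1), since $K$ may be taken arbitrarily large. □

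## 4. Instability below the Energy Space

We now consider Method I with $0\le s<1/2$ and exact data. We assume (A1), (A2) and that $\Gamma^\star$ is connected. The idea is to read one step backwards, as a free boundary problem. The old boundary then turns out to be smoother than the new one.

4.1. **Backward Regularity.** We use the hodograph transform of [16]. The gain of regularity for $\tilde p$ below is a form of the higher order boundary Harnack principle [7]. A free boundary condition on the product of two normal derivatives is also studied in [5].

**Lemma 4.1.** *Let $r,r^+\in\mathcal U$ with $r^+=r-\mu P^{-1}\phi_r(F(r))$ and $\mu>0$. Let $p$ be the adjoint state for $y=F(r)$. Let $0<\theta<1-2s$ and $\sigma\ge5/2$, where $\sigma$ and $\sigma+\theta$ are nonintegers. If $r$ and $r^+$ are of class $C^\sigma$ near $x\in\mathcal M$, and $\partial_{\mathbf n}p(X_r(x))\ne0$, then $r$ is of class $C^{\sigma+\theta}$ near $x$.*

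*Proof.* Write $u=u_r$. Since $\sigma-1+\theta<\sigma-2s$, the function $\phi_r(F(r))=P(r-r^+)/\mu$ is of class $C^{\sigma-1+\theta}$ near $x$. By (1.5), so is the restriction of $\nabla u\cdot\nabla p$ to $\Gamma_r$.

Choose Cartesian coordinates with $\partial_nu>0$ near $X_r(x)$, and use $\eta=(x_1,\dots,x_{n-1},u)$ as new variables. Then $\Omega_r$ becomes $\{\eta_n>0\}$ locally. Write $x_n=w(\eta)$ and $p=\tilde p(\eta)$. Both functions are of class $C^\sigma$ up to the boundary. Since $x_n$ and $p$ are harmonic, $w$ and $\tilde p$ are annihilated by the transformed Laplacian
$$\sum_{i,j}g^{ij}(\nabla w)\,\partial_i\partial_j-f(\eta',w)\,\partial_n,\qquad g^{ij}=\nabla_x\eta_i\cdot\nabla_x\eta_j .$$
Its coefficients are of class $C^{\sigma-1}$, and $\tilde p=0$ on the flat boundary. Schauder theory gives $\tilde p\in C^{\sigma+1}$.

On the boundary we have $\nabla p=(\partial_n\tilde p)\nabla u$ with $\partial_n\tilde p\ne0$. Hence
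$$\frac{1+|\nabla'w|^2}{(\partial_nw)^2}=|\nabla u|^2=\frac{\nabla u\cdot\nabla p}{\partial_n\tilde p}\in C^{\sigma-1+\theta}\qquad\text{on }\{\eta_n=0\}.$$
This is an oblique boundary condition for $w$.

For a small tangential vector $h$, the difference $w(\cdot+h)-w$ solves a linear oblique derivative problem. Its coefficients are uniformly bounded in $C^{\sigma-2}$ in the interior and in $C^{\sigma-1}$ on the boundary. Its data are $O(|h|^\theta)$ in the same spaces. Schauder estimates give $\|w(\cdot+h)-w\|_{C^\sigma}=O(|h|^\theta)$ locally. Thus $w(\cdot,0)$, whose graph is $\Gamma_r$, is of class $C^{\sigma+\theta}$. □

**Lemma 4.2.** *If $\mathcal U$ is small enough, every $r\in\mathcal U$ satisfies the following alternative. Either $r\in C^\infty$, or the adjoint state for $y=F(r)$ has $\partial_{\mathbf n}p\ne0$ on a dense open subset of $\Gamma_r$.*

*Proof.* Suppose that $\partial_{\mathbf n}p$ vanishes on an open piece of $\Gamma_r$. By unique continuation in the connected inner collar, it vanishes on all of $\Gamma_r$. Lemma 1.1(ii) with $\tilde r=r$ gives $\nabla u_r=\nabla u^\star$ on $B$.

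Let $r$ and $\tilde r$ both have this last property. Then $u_r-u_{\tilde r}$ equals a constant $\lambda$ on the connected set $\Omega_r\cap\Omega_{\tilde r}$, say $\lambda\ge0$. Near $\Gamma^\star$, both states decrease strictly in the direction $\nu$ and vanish on their own boundaries. If $\lambda=0$, this forces $r=\tilde r$. If $\lambda>0$, it forces $\tilde r<r$. In that case $\Gamma_{\tilde r}$ is a regular interior level surface of $u_r$, and is therefore smooth.

So at most one such $r$ fails to be smooth. It differs from $0$, and we exclude it by shrinking $\mathcal U$. □

4.2. **The Instability Theorem.**

**Theorem 4.3.** *Assume (A1), (A2) and that $\Gamma^\star$ is connected, and let $\mathcal U$ be as in Lemma 4.2. Consider Method I with $0\le s<1/2$, exact data and arbitrary step sizes $\mu_k>0$.*

(i) *If all iterates lie in $\mathcal U$, then for every $m$ the function $r_0$ is of class $C^m$ on some dense open subset of $\mathcal M$.*

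(ii) *For each fixed sequence $(\mu_k)$, the smooth $r_0$ whose iterates all lie in $\mathcal U$ form a closed, nowhere dense subset of $C^\infty(\mathcal M)$.*

*Proof.* Fix an irrational $\theta\in(0,1-2s)$. Let $p_k$ be the adjoint state at step $k$, and let $O_k=\{x\in\mathcal M:\partial_{\mathbf n}p_k(X_{r_k}(x))\ne0\}$.

Suppose that $r_{k+1}$ is of class $C^{5/2+i\theta}$ near a point of $O_k$. Applying Lemma 4.1 with $\sigma=5/2,\ 5/2+\theta,\dots,5/2+i\theta$, we find that $r_k$ is of class $C^{5/2+(i+1)\theta}$ there. By backward induction, $r_0$ is locally of class $C^{5/2+k\theta}$ on $O_0\cap\dots\cap O_{k-1}$. This proves (i) if all $O_k$ are dense.

Otherwise, let $k$ be the first index for which $O_k$ is not dense. Then $r_k\in C^\infty$ by Lemma 4.2. The same induction shows that $r_0$ is smooth on the dense open set $O_0\cap\dots\cap O_{k-1}$.

For (ii), let $\mathcal K$ be the set of all $r_0\in\mathcal U$ whose iterates stay in $\mathcal U$. The ball $\mathcal U$ is compact in $C^2$. On this ball, $r\mapsto\phi_r(F(r))$ is continuous from $C^2$ to $C^0$, by the uniform Schauder bounds and the uniqueness of the state and its adjoint. Hence $\mathcal K$ is closed under uniform convergence.

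Suppose that $\mathcal K\cap C^\infty$ has an interior point $\bar r$ in $C^\infty$. Then $\mathcal K$ contains all smooth functions in some $C^m$-ball about $\bar r$. Take $w\in C^{m+1}$ that is of class $C^{m+2}$ on no open set. It is a $C^m$-limit of smooth functions, so $\bar r+\epsilon w\in\mathcal K$ for small $\epsilon>0$. This contradicts (i). □

Call $\Omega^\star$ *stable* for Method I if, for every $C^{5/2}$-neighbourhood of $0$, all $r_0$ in some $C^\infty$-neighbourhood of $0$ have iterates that remain in it. Theorems 3.4 and 4.3 combine to the final result.

**Corollary 4.4.** *Assume (A1)–(A3), and let $\Gamma^\star$ be connected. Let $s\ge0$ and $0<\mu<2/\Lambda$, and let the data be exact. Then $\Omega^\star$ is stable for gradient descent in $H^s$ if and only if $s\ge1/2$. In that case the iterates converge in $C^\infty$ to a local minimizer from every sufficiently close smooth initial shape.*

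**Example 4.5.** The test problem of [9, Section 3] has $n=2$, $f=10$, $g=0$ and $u_d=1-x_1^2-4x_2^2$. Every ellipse $\{x_1^2+4x_2^2<R^2\}$ that contains $B$ has the state $R^2-x_1^2-4x_2^2$. It satisfies (A1)–(A3) for $\kappa=0$, and also for $\kappa>0$ if $V_0$ is its area.

Take $\nu=x/|x|$, identify $\mathcal M$ with the unit circle, and let $P$ multiply the $k$-th Fourier coefficient by $(1+k^2)^s$. Method I is then the Sobolev gradient method for the radial function, and Corollary 4.4 applies. For $s\ge1/2$, the limit is the given ellipse if $\kappa>0$, and a nearby ellipse of the same family if $\kappa=0$.

## References

[1] S. Agmon, A. Douglis and L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I. *Comm. Pure Appl. Math.* 12:623–727, 1959.

[2] G. Allaire, C. Dapogny and F. Jouve. Shape and topology optimization. In *Handbook of Numerical Analysis* 22, 1–132. Elsevier, 2021.

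[3] H. Azegami and Z.C. Wu. Domain optimization analysis in linear elastic problems (approach using traction method). *JSME Int. J. Ser. A* 39:272–278, 1996.

[4] M. Burger. A framework for the construction of level set methods for shape optimization and reconstruction. *Interfaces Free Bound.* 5:301–329, 2003.

[5] G. Buttazzo, F.P. Maiale, D. Mazzoleni, G. Tortone and B. Velichkov. Regularity of the optimal sets for a class of integral shape functionals. arXiv:2212.09118, 2022.

[6] K. Deckelnick, P.J. Herbert and M. Hinze. Global convergence of $W^{1,\infty}$-steepest descent for PDE constrained shape optimisation with semilinear elliptic equations in function space. arXiv:2603.02812, 2026.

[7] D. De Silva and O. Savin. A note on higher regularity boundary Harnack inequality. *Discrete Contin. Dyn. Syst.* 35:6155–6163, 2015.

[8] H. Donnelly and C. Fefferman. Growth and geometry of eigenfunctions of the Laplacian. In *Analysis and Partial Differential Equations*, 635–655. Dekker, New York, 1990.

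[9] K. Eppler and H. Harbrecht. Compact gradient tracking in shape optimization. *WIAS-Preprint 1054*, WIAS Berlin, 2005.

[10] K. Eppler, H. Harbrecht and R. Schneider. On convergence in elliptic shape optimization. *SIAM J. Control Optim.* 46:61–83, 2007.

[11] N. Garofalo and F.-H. Lin. Monotonicity properties of variational integrals, $A_p$ weights and unique continuation. *Indiana Univ. Math. J.* 35:245–268, 1986.

[12] M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72:21–37, 1995.

[13] T. Hohage. Logarithmic convergence rates of the iteratively regularized Gauss–Newton method for an inverse potential and an inverse scattering problem. *Inverse Problems* 13:1279–1299, 1997.

[14] L. Hörmander. The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.* 62:1–52, 1976.

[15] B. Kaltenbacher. Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance. arXiv:2209.12596, 2022.

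[16] D. Kinderlehrer and L. Nirenberg. Regularity in free boundary problems. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) 4:373–391, 1977.

[17] S. Kindermann. Convergence of the gradient method for ill-posed problems. arXiv:1606.00274, 2016.

[18] B. Mohammadi and O. Pironneau. *Applied Shape Optimization for Fluids.* Clarendon Press, Oxford, 2001.

[19] J. Moser. A new technique for the construction of solutions of nonlinear differential equations. *Proc. Nat. Acad. Sci. USA* 47:1824–1831, 1961.

[20] A. Rüland and M. Salo. Quantitative Runge approximation and inverse problems. *Int. Math. Res. Not.* 2019(20):6216–6234, 2019.

[21] V.H. Schulz, M. Siebenborn and K. Welker. Efficient PDE constrained shape optimization based on Steklov–Poincaré-type metrics. *SIAM J. Optim.* 26:2800–2819, 2016.

[22] M.E. Taylor. *Partial Differential Equations II, III.* Springer, New York, 1996.
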